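# A Multiplicative Gradient Method for General Convex Constraints on Symmetric Cones and Its Convergence Rate Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao proved that a generalized multiplicative gradient method maximizes a concave, logarithmically homogeneous, gradient log-convex function over the trace-one slice of a rank-$n$ symmetric cone with error $\ln(n)/T$. We obtain the same bound when the slice is replaced by any compact convex subset that meets the interior of the cone, or by a coercive convex penalty. Each iteration evaluates one gradient and solves one concave subproblem involving the penalty. The bound holds under either of two assumptions. The first is gradient log-convexity relative to the subgradients of the penalty, which on the slice is Zhao's assumption. The second is a second-order condition that does not require log-convexity. Under the second, the gaps of all iterates sum to at most $\ln n$, and no deterministic method can improve the leading constant when $T=n^{o(1)}$. For subalgebra constraints and objectives with a concave inverse gradient, we also give a variant with closed-form steps.

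## 1 Introduction

The multiplicative gradient (MG) method maximizes a concave function $F$ over the unit simplex $\Delta_n$ by repeating the entrywise update
$$x_{t+1}:=x_t\odot\nabla F(x_t).\tag{MG}$$
Its convergence is classical for the objective $\sum_jp_j\ln\langle a_j,x\rangle$ of positron emission tomography (PET) and log-optimal investment [2, 3, 4]. The rate $\ln(n)/T$ was later established for D-optimal design [5] and, with a matrix version of the update, for quantum state tomography (QST) [6].

Zhao [1] unified these results. On the slice $\mathcal C:=\{x\in\mathcal K:\operatorname{tr}(x)=1\}$ of a symmetric cone $\mathcal K$ of rank $n$, he studied
$$x_{t+1}\propto\exp\big(\ln x_t+\ln\nabla F(x_t)\big).\tag{GMG}$$
His main theorem says that if $F$ is logarithmically homogeneous and $\ln\nabla F$ is convex in the cone order, then the average of the first $T$ iterates has gap at most $\ln\lambda_{\min}^{-1}(x_0)/T$. On the simplex, Chu and Li [7] have since replaced log-convexity by a second-order condition, and they leave its extension to matrices open. Three questions arise:

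i) Does the rate depend on the special shape of $\mathcal C$?

ii) Does a second-order condition suffice on every symmetric cone?

iii) Can any method do better under such a condition?

We show that the shape of the feasible set plays no role if one concave subproblem is solved per iteration and Assumption 1 or 2 below holds (Theorems 1 and 2). Assumption 2 is of second order, and it makes the gaps summable, both for our method and for (GMG). Under it, $\ln(n)/T$ is optimal among deterministic methods up to a factor $1-o(1)$ when $T=n^{o(1)}$ (Theorem 3). For subalgebra constraints, the stronger Assumption 3 lets us avoid the subproblem (Theorem 4).

The main obstacle is non-commutativity. The update (GMG) adds logarithms of gradients, which works because the normal to $\mathcal C$ is the identity. For a general constraint, the normal at the optimum is unknown, and sums of logarithms are not compatible with rescaling the cone. We therefore use only operations that commute with rescaling, and our analysis rescales at every iteration.

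### 1.1 A general problem class

Let $\mathbb V$ be a Euclidean Jordan algebra (EJA) of rank $n\ge2$, with identity $e$, cone of squares $\mathcal K$ and quadratic representation $P$. For matrices, $P(u)x=uxu$. We consider
$$\max_{x\in\mathcal K}\;F(x)-\psi(x),\tag{P}$$
and write $\delta(x)$ for the objective gap of $x$.

Throughout, $F$ is *admissible*: on $\operatorname{int}\mathcal K$ it is concave and $C^2$, with $\nabla F\succ0$ and $F(\tau x)=F(x)+\ln\tau$ for $\tau>0$. In particular $\langle\nabla F(x),x\rangle=1$. On the boundary we set $F(x):=\inf_{\tau>0}F(x+\tau e)$, so $F$ is upper semicontinuous.

The function $\psi$ is proper, closed and convex, with $\operatorname{dom}\psi\subseteq\mathcal K$ and $\mathcal D:=\operatorname{dom}\psi\cap\operatorname{int}\mathcal K\ne\emptyset$. It is coercive: $\psi(x)\ge\alpha\operatorname{tr}(x)-\beta$ for some $\alpha>0$ and $\beta\in\mathbb R$. This includes the indicator $\iota_{\mathcal X}$ of any compact convex $\mathcal X\subseteq\mathcal K$ that meets $\operatorname{int}\mathcal K$. The problem of [1] has $\psi=\iota_{\mathcal C}$.

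Define the set of normals
$$\mathcal N:=\{a\succ0:\ a\in\partial\psi(x)\text{ and }\langle a,x\rangle=1\text{ for some }x\in\mathcal D\}.$$
Each of our theorems uses just one of the following assumptions.

**Assumption 1.** For each $a\in\mathcal N$, the map $x\mapsto\ln\big(P(a^{-1/2})\nabla F(x)\big)$ is $\mathcal K$-convex on $\mathcal D$.

**Assumption 2.** For all $x\succ0$ and $h\in\mathbb V$, with $\mathsf H:=-\nabla^2F(x)$,
$$\big\langle x,\,P(\mathsf Hh)\nabla F(x)^{-1}\big\rangle\le\langle\mathsf Hh,h\rangle .$$

**Assumption 3.** $F$ is $C^3$, and $x\mapsto\nabla F(x)^{-1}$ is $\mathcal K$-concave on $\operatorname{int}\mathcal K$.

If $\psi=\iota_{\mathcal C}$, then $\mathcal N=\{e\}$, and Assumption 1 is exactly [1, Definition 1]. On the orthant, Assumption 2 is the condition of [7] with parameters $(\theta,\mu,L)=(-1,0,1)$. Section 4 shows that Assumption 3 implies the other two for every $\psi$, and that it holds for all four applications in [1].

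### 1.2 Applications and earlier work

Problem (P) contains PET, D-optimal design and QST with convex side constraints or penalties. It contains maximum-likelihood tomography of quantum channels and detectors, where the trace constraint becomes a matrix equation. It also contains the maximization of $\ln\det(I+GXG^*)$, for injective $G$, under general convex power constraints. To see this, multiply $I$ by a scalar variable that $\psi$ fixes to one, and normalize the objective.

For particular objectives on the orthant, constraints other than $\Delta_n$ have been treated by alternating minimization [3] and by proportional response [8]. General-purpose methods also accept broad classes of constraints, but their bounds grow polynomially with the rank or with a barrier parameter. This is the case for the barrier subgradient method [9], Bregman methods based on the logarithmic barrier [10, 11], and the Frank–Wolfe method of [12]. Multiplicative iterations over channels appear in [13]. For linear objectives, [14] proves an asymptotic $O(1/\varepsilon)$ iteration bound for each fixed instance. Our bounds are non-asymptotic, and from a central starting point they depend on the instance only through $\ln n$.

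## 2 Background

### 2.1 Euclidean Jordan algebras

We follow [16], with $\langle x,y\rangle=\operatorname{tr}(x\circ y)$, $L(u)x=u\circ x$ and $P(u)=2L(u)^2-L(u^2)$. Subscripts index iterations and superscripts denote powers. Each $P(u)$ is self-adjoint and maps $\mathcal K$ into $\mathcal K$.

A *scaling* is a map $\mathsf S=P(w)$ with $w\succ0$. It is an automorphism of $\mathcal K$ with inverse $P(w^{-1})$. It satisfies $(\mathsf Sx)^{-1}=\mathsf S^{-1}x^{-1}$, $P(\mathsf Su)=\mathsf SP(u)\mathsf S$ and $\det(\mathsf Sx)=\det(w)^2\det(x)$. Hence
$$P(\mathsf Su)(\mathsf Sx)^{-1}=\mathsf S\big(P(u)x^{-1}\big).\tag{1}$$

For a scalar function $\phi$, the map $x\mapsto\operatorname{tr}\phi(x)$ inherits convexity, concavity and monotonicity from $\phi$. Its gradient is $\phi'(x)$ when $\phi$ is $C^1$ [17].

For $s\succ0$, the eigenvalues of $P(s^{1/2})y$ are the roots of $\lambda\mapsto\det(y-\lambda s^{-1})$. Therefore
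$$\text{the eigenvalues of }P(s^{1/2})y\text{ are invariant under }(s,y)\mapsto(\mathsf S^{-1}s,\mathsf Sy).\tag{2}$$
For $y\succ0$, the choice $\mathsf S=P(y^{-1/2})$ shows that they equal the eigenvalues of $P(y^{1/2})s$.

**Inequalities in two elements.** The subalgebra generated by $e$ and two other elements is special, by the Shirshov–Cohn theorem [18]. Each of its simple factors therefore embeds unitally in the complex Hermitian matrices of some size. These embeddings preserve $P$, the functional calculus and the order. On each factor, the trace of $\mathbb V$ is a positive multiple of the matrix trace [16, Proposition III.4.1].

Applying the matrix results in [19] factor by factor gives two facts in every EJA. First, $\ln x$ and $x^\alpha$, for $0\le\alpha\le1$, are $\mathcal K$-monotone and $\mathcal K$-concave. Second, the Golden–Thompson inequality $\operatorname{tr}\exp(x+y)\le\langle\exp x,\exp y\rangle$ holds (see also [20]).

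### 2.2 Means

For $s,g\succ0$ and $\theta\in[0,1]$, the harmonic and geometric means are
$$s\,!_\theta\,g:=\big((1-\theta)s^{-1}+\theta g^{-1}\big)^{-1},\qquad s\,\#_\theta\,g:=P(s^{1/2})\big(P(s^{-1/2})g\big)^\theta .$$
By (1), the curves $\gamma(\theta)=P(s^{1/2})\exp(\theta z)$, $z\in\mathbb V$, solve
$$\ddot\gamma=P(\dot\gamma)\gamma^{-1}.\tag{3}$$
They realize every initial velocity at $s$, so $\theta\mapsto s\#_\theta g$ is the only solution that joins $s$ to $g$. Equation (3) is invariant under scalings, again by (1). Hence
$$\mathsf S(s\,\#_\theta\,g)=(\mathsf Ss)\,\#_\theta\,(\mathsf Sg).\tag{4}$$

**Lemma 1.** Let $p\ge1$ and $s,g,m\succ0$. Then $\operatorname{tr}(m^p)\le\langle s^{p-1},g\rangle$ in each of the following cases:

(a) $p\ln m\preceq(p-1)\ln s+\ln g$;

(b) $m=s\,\#_{1/p}\,g$;

(c) $m=s\,!_{1/p}\,g$.

*Proof.* By the Golden–Thompson inequality, it suffices to show that
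$$\operatorname{tr}(m^p)\le\operatorname{tr}\exp\big((p-1)\ln s+\ln g\big).$$
In case (a), this is the monotonicity of $\operatorname{tr}\exp$.

For (b), Hiai and Petz [21] proved that positive definite matrices satisfy
$$\operatorname{tr}\big((A\,\#_\theta\,B)^p\big)\le\operatorname{tr}\exp\big(p(1-\theta)\ln A+p\theta\ln B\big),\qquad p>0,\quad\theta\in[0,1].$$
This inequality involves two elements, so it transfers to $\mathbb V$ as in Section 2.1. Take $\theta=1/p$.

Case (c) follows from (b) and $s\,!_\theta\,g\preceq s\,\#_\theta\,g$. The latter becomes a scalar inequality once $s$ is scaled to $e$. ∎

## 3 A constrained MG method and its convergence analysis

### 3.1 A constrained MG method

For $p\ge1$, $r:=p/(p+1)$, $s\succ0$ and $y\in\mathcal K$, define
$$Q_p(s,y):=\operatorname{tr}\big((P(s^{1/2})y)^r\big),\qquad h_p(s,y):=r^{-1}\ln Q_p(s,y).$$
Both functions are concave in $y$. Since $r<1$,
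$$\ln\langle s,y\rangle\le h_p(s,y).\tag{5}$$

The method starts from any $x_0\in\mathcal D$ and sets $s_1:=\nabla F(x_0)$. Write $\bar x_T:=T^{-1}\sum_{t=0}^{T-1}x_t$. For $t\ge1$, it computes
$$x_t\in\arg\max_{y\in\mathcal K}\{h_t(s_t,y)-\psi(y)\},\qquad
s_{t+1}:=\begin{cases}\nabla F(\bar x_{t+1})&\text{(Option I)},\\ s_t\,\#_{1/(t+1)}\,\nabla F(x_t)&\text{(Option II)}.\end{cases}\tag{CMG}$$

The method has no parameters, and $\bar x_T$ costs $T-1$ gradients. The subproblem, which we assume is solved exactly, needs no access to $F$. When $\psi=\iota_{\mathcal C}$, Lemma 3 below gives $x_t=s_t^t/\operatorname{tr}(s_t^t)$. In particular, on $\Delta_n$ with $x_0=e/n$, Option II is exactly (MG). Option I is a Frank–Wolfe-type scheme with a quasi-norm in place of the linear oracle.

The starting point enters our bounds through
$$R(x_0):=\sup_{y\in\mathcal K}\big\{\ln\langle x_0^{-1},y\rangle-\psi(y)+\psi(x_0)\big\}.$$
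For $\psi=\iota_{\mathcal C}$, this equals $\ln\lambda_{\min}^{-1}(x_0)$.

We call $x_0$ *central* if it maximizes $n^{-1}\ln\det(x)-\psi(x)$. By coercivity, such a point exists in $\mathcal D$. Since $\ln u\le u-1$,
$$a\succ0,\quad a\in\partial\psi(x),\quad\langle a,x\rangle=1\quad\Longrightarrow\quad\ln\langle a,y\rangle-\psi(y)\le-\psi(x)\quad\forall y\in\mathcal K.\tag{6}$$
At a central point, $a=x_0^{-1}/n$ meets these conditions. Thus $R(x_0)\le\ln n$ for every $\psi$.

### 3.2 A key inequality

The analysis rests on the following bound.

**Proposition 1.** Run (CMG) with Option I under Assumption 1, or with Option II. Then for all $T\ge1$ and $y\in\mathcal K$,
$$\ln\langle s_T,y\rangle-\psi(y)\le\frac1T\Big(R(x_0)-\sum_{t=0}^{T-1}\psi(x_t)\Big).$$

Its proof uses two lemmas about the potential
$$\Phi_p(a,s):=\operatorname{tr}\big((P(a^{-1/2})s)^p\big)=\operatorname{tr}\big((P(s^{1/2})a^{-1})^p\big),\qquad a,s\succ0 .$$
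By (2), $\Phi_p(\mathsf Sa,\mathsf Ss)=\Phi_p(a,s)$. The first lemma is a Jordan-algebraic form of a variational formula that Frank and Lieb [22] used for the sandwiched Rényi divergence.

**Lemma 2.** For $a,s\succ0$,
$$\Phi_p(a,s)=\max_{y\in\mathcal K}\{(p+1)Q_p(s,y)-p\langle a,y\rangle\},\tag{7}$$
and the maximum is attained in $\operatorname{int}\mathcal K$. Consequently,
$$h_p(s,y)\le\ln\langle a,y\rangle+p^{-1}\ln\Phi_p(a,s)\qquad\forall y\in\mathcal K.\tag{8}$$

*Proof.* By (2), we may assume $a=e$. The function in braces is concave. At $y=s^p$, its gradient is $pP(s^{1/2})s^{-1}-pe=0$ and its value is $\operatorname{tr}(s^p)$. This proves (7).

For $y\ne0$, evaluate that function at $\tau y$ with $\tau:=\Phi_p(a,s)/\langle a,y\rangle$. This gives $\tau^rQ_p(s,y)\le\Phi_p(a,s)$, which is (8). ∎

**Lemma 3.** The function $h_p(s,\cdot)-\psi$ attains its maximum, and every maximizer $x$ lies in $\mathcal D$. Let $a:=\nabla_yh_p(s,x)$ and $\tilde s:=P(a^{-1/2})s$. Then $a\succ0$, $a\in\partial\psi(x)$, $\langle a,x\rangle=1$, and
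$$P(a^{1/2})x=\tilde s^p/\operatorname{tr}(\tilde s^p),\qquad p\,h_p(s,x)=\ln\Phi_p(a,s).\tag{9}$$

*Proof.* The function is upper semicontinuous and tends to $-\infty$ at infinity, so it has a maximizer $x\ne0$.

Suppose that $x$ is on the boundary of $\mathcal K$. Take $z\in\mathcal D$ and $\alpha>0$ with $P(s^{1/2})z\succeq\alpha e$. Since $P(s^{1/2})x$ has a zero eigenvalue,
$$Q_p\big(s,(1-\tau)x+\tau z\big)\ge(1-\tau)^rQ_p(s,x)+(\alpha\tau)^r .$$
For small $\tau>0$, this move increases $h_p$ by at least a constant times $\tau^r$. By convexity, it increases $\psi$ by at most a constant times $\tau$. This contradicts optimality, so $x\in\mathcal D$.

Optimality now gives $a\in\partial\psi(x)$. With $w:=P(s^{1/2})x$, we have
$$a=P(s^{1/2})w^{r-1}/\operatorname{tr}(w^r),$$
so $a\succ0$ and $\langle a,x\rangle=1$.

Put $\tilde x:=P(a^{1/2})x$, which has trace one. By (2), $h_p(\tilde s,z)=h_p(s,P(a^{-1/2})z)$. Hence the gradient of $h_p(\tilde s,\cdot)$ at $\tilde x$ is $P(a^{-1/2})a=e$. The gradient formula above then yields $(P(\tilde s^{1/2})\tilde x)^{r-1}\propto\tilde s^{-1}$.

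As $r-1=-1/(p+1)$, this means $\tilde x\propto\tilde s^p$. Substituting gives $h_p(\tilde s,\tilde x)=p^{-1}\ln\operatorname{tr}(\tilde s^p)$. ∎

*Proof of Proposition 1.* Fix $t\ge1$, and let $a_t\in\mathcal N$ be the normal that Lemma 3 attaches to $x_t$. With $\mathsf S:=P(a_t^{-1/2})$, put
$$s:=\mathsf Ss_t,\qquad g:=\mathsf S\nabla F(x_t),\qquad m:=\mathsf Ss_{t+1}.$$
In Option I, $s_t=\nabla F(\bar x_t)$ and $\bar x_{t+1}=(t\bar x_t+x_t)/(t+1)$. Assumption 1 therefore gives $(t+1)\ln m\preceq t\ln s+\ln g$. In Option II, (4) gives $m=s\,\#_{1/(t+1)}\,g$. In both cases, Lemma 1 and (9) yield
$$\Phi_{t+1}(a_t,s_{t+1})=\operatorname{tr}(m^{t+1})\le\langle s^t,g\rangle=\operatorname{tr}(s^t)\,\langle x_t,\nabla F(x_t)\rangle=\Phi_t(a_t,s_t).\tag{10}$$

Let $\Gamma_t:=h_t(s_t,x_t)-\psi(x_t)$. Apply (8) at $x_{t+1}$ with the previous normal $a_t$, and then use (6), (10) and (9):
$$\begin{aligned}(t+1)\Gamma_{t+1}&\le\ln\Phi_{t+1}(a_t,s_{t+1})-(t+1)\psi(x_t)\\&\le t\,h_t(s_t,x_t)-(t+1)\psi(x_t)=t\Gamma_t-\psi(x_t).\end{aligned}$$
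Since $\Phi_1(x_0^{-1},s_1)=\langle x_0,\nabla F(x_0)\rangle=1$, inequality (8) also gives $\Gamma_1\le R(x_0)-\psi(x_0)$. Summing, we obtain
$$T\Gamma_T\le R(x_0)-\sum_{t<T}\psi(x_t).$$
By (5) and the definition of $x_T$, we have $\ln\langle s_T,y\rangle-\psi(y)\le\Gamma_T$. ∎

### 3.3 Growth bounds for $F$

Apply the gradient inequality for $F$ at $x\succ0$ to the point $y/\langle\nabla F(x),y\rangle$. This gives the bound of [1, Section 3.3]:
$$F(y)\le F(x)+\ln\langle\nabla F(x),y\rangle\qquad\forall y\in\mathcal K.\tag{11}$$

In Option II, $s_t$ need not be a gradient, so we need a version of (11) for every $s\succ0$. Define
$$F_*(s):=\inf_{x\succ0}\{\ln\langle s,x\rangle-F(x)\}=\inf_{x\succ0}\{\langle s,x\rangle-1-F(x)\},$$
where the second equality follows by optimizing the scale of $x$. By (11), $F_*$ is finite, and
$$F_*(\nabla F(x))=-F(x),\qquad F(y)\le\ln\langle s,y\rangle-F_*(s)\quad\forall y\in\mathcal K.\tag{12}$$

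**Proposition 2.** Under Assumption 2, for all $s,g\succ0$ and $\theta\in[0,1]$,
$$F_*(s\,\#_\theta\,g)\ge(1-\theta)F_*(s)+\theta F_*(g).$$

*Proof.* For $\epsilon\in(0,1)$, let $G:=(1-\epsilon)F+(\epsilon/n)\ln\det$. It satisfies Assumption 2 by Propositions 3–5, whose proofs do not use this section.

The Hessian of $G$ is negative definite, and $G\to-\infty$ at the boundary of $\mathcal K$. So for each $u\succ0$, the second infimum defining $G_*(u)$ is attained at a unique $x\succ0$, where $\nabla G(x)=u$. By the inverse function theorem, $G_*$ is $C^2$, with
$$\nabla G_*(u)=x,\qquad\nabla^2G_*(u)=-\mathsf H^{-1},\qquad\mathsf H:=-\nabla^2G(x).$$
Along $\gamma(\theta):=s\,\#_\theta\,g$, equation (3) gives
$$\frac{d^2}{d\theta^2}G_*(\gamma)=-\langle\dot\gamma,\mathsf H^{-1}\dot\gamma\rangle+\langle x,P(\dot\gamma)\gamma^{-1}\rangle\le0 .$$
The inequality is Assumption 2 for $G$, with $h=\mathsf H^{-1}\dot\gamma$. Thus the claim holds for $G_*$.

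It remains to let $\epsilon\downarrow0$. From $n^{-1}\ln\det(x)\le\ln\langle u,x\rangle-\ln\lambda_{\min}(u)$ we get
$$G_*(u)\ge(1-\epsilon)F_*(u)+\epsilon\ln\lambda_{\min}(u).$$
Since $G\to F$ pointwise, we also have $\limsup G_*(u)\le F_*(u)$. Hence $G_*\to F_*$ pointwise. ∎

### 3.4 Convergence analysis of (CMG)

**Theorem 1.** Under Assumption 1, (CMG) with Option I satisfies
$$\delta(\bar x_T)\le\frac{R(x_0)}T\qquad\forall T\ge1 .$$
In particular, $\delta(\bar x_T)\le\ln(n)/T$ if $x_0$ is central.

*Proof.* Here $s_T=\nabla F(\bar x_T)$. By (11), Proposition 1 and the convexity of $\psi$, every $y\in\mathcal K$ satisfies
$$F(y)-\psi(y)\le F(\bar x_T)+\ln\langle s_T,y\rangle-\psi(y)\le F(\bar x_T)-\psi(\bar x_T)+R(x_0)/T.\qquad∎$$

**Theorem 2.** Under Assumption 2, (CMG) with Option II satisfies
$$\sum_{t=0}^\infty\delta(x_t)\le R(x_0).$$
Hence $\delta(\bar x_T)\le R(x_0)/T$, which is at most $\ln(n)/T$ if $x_0$ is central. Moreover, $\delta(x_t)\to0$, and for each fixed problem the average of $x_{\lfloor T/2\rfloor},\dots,x_{T-1}$ has gap $o(1/T)$.

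*Proof.* By (12) and Proposition 2, $F_*(s_1)=-F(x_0)$ and
$$(t+1)F_*(s_{t+1})\ge tF_*(s_t)-F(x_t).$$
Thus $TF_*(s_T)\ge-\sum_{t<T}F(x_t)$. Combining this with (12) and Proposition 1 gives, for all $y\in\mathcal K$,
$$T\big(F(y)-\psi(y)\big)\le R(x_0)+\sum_{t<T}\big(F(x_t)-\psi(x_t)\big).$$
Maximize over $y$ and let $T\to\infty$. The other claims follow from the convexity of $\delta$ and the fact that the tails of a convergent series tend to zero. ∎

Proposition 2 also strengthens the guarantee for Zhao's original method.

**Corollary 1.** Let $\psi=\iota_{\mathcal C}$ and $x_0\in\operatorname{ri}\mathcal C$. Under Assumption 2, the iterates of (GMG) satisfy
$$\sum_{t=0}^\infty\delta(x_t)\le\ln\lambda_{\min}^{-1}(x_0).$$

*Proof.* Let $x^*$ be optimal, so that $F_*(e)=-F(x^*)$, and put $g:=\nabla F(x_t)$. Since $e\,\#_\theta\,g=g^\theta$, Proposition 2 and (12) give
$$\theta\,\delta(x_t)\le\ln\langle g^\theta,x^*\rangle .$$
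Dividing by $\theta$ and letting $\theta\downarrow0$ yields $\delta(x_t)\le\langle\ln g,x^*\rangle$.

By the Golden–Thompson inequality, the trace that normalizes (GMG) is at most one. Hence $\ln g\preceq\ln x_{t+1}-\ln x_t$, as in [1, Proposition 1]. Sum over $t<T$, and use $\ln x_T\preceq0$ and $-\ln x_0\preceq\ln\lambda_{\min}^{-1}(x_0)\,e$. ∎

**Remark 1.** For $\psi=\iota_{\mathcal C}$, Theorem 1 has the same log-convexity hypothesis and the same bound as [1, Theorem 1]. Its gain is the freedom to choose $\psi$. Theorem 2 and Corollary 1 need no log-convexity and give summable gaps. They address the question of [7] for $(\theta,\mu,L)=(-1,0,1)$, although they give no rate for the last iterate.

## 4 Problem instances satisfying the assumptions

### 4.1 A Cauchy–Schwarz-type inequality

For matrices, the next lemma is the Kadison–Choi inequality (see [23]). A related inequality is proved in [1, Proposition 4] for representable EJAs. The proof below covers every EJA.

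**Lemma 4.** Let $\mathsf B$ be a linear map between EJAs that sends the interior of the first cone into the interior of the second. Then for all $u$ and all $w\succ0$,
$$P(\mathsf Bu)(\mathsf Bw)^{-1}\preceq\mathsf B\big(P(u)w^{-1}\big).$$

*Proof.* By (1), we may compose $\mathsf B$ with scalings on both sides and assume $w=e$ and $\mathsf Be=e$. Let $u=\sum_i\lambda_iq_i$ be a spectral decomposition, and put $m:=\mathsf Bu$. Then
$$0\preceq\sum_iP(\lambda_ie-m)\mathsf Bq_i=\sum_i\big(\lambda_i^2I-2\lambda_iL(m)+P(m)\big)\mathsf Bq_i=\mathsf B(u^2)-m^2.\qquad∎$$

### 4.2 Relations between the assumptions

Fix $x\succ0$ and $h\in\mathbb V$. Let $g,g',g''$ denote $\nabla F(x+\tau h)$ and its derivatives at $\tau=0$. Assumption 2 reads
$$\langle x,P(g')g^{-1}\rangle\le-\langle g',h\rangle.\tag{13}$$
The derivatives of the inverse (see [1, Lemma 5]) give $(g^{-1})''=-P(g^{-1})\big(g''-2P(g')g^{-1}\big)$. So for $F\in C^3$, Assumption 3 reads
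$$g''\succeq2P(g')g^{-1}.\tag{14}$$

**Proposition 3.** Assumption 3 implies Assumption 2, and it implies Assumption 1 for every $\psi$.

*Proof.* The Hessian of $F$ is homogeneous of degree $-2$, so $\langle x,g''\rangle=-2\langle g',h\rangle$. Pairing (14) with $x$ gives (13).

For the second claim, write
$$\ln\big(P(a^{-1/2})\nabla F(x)\big)=-\ln\big(P(a^{1/2})\nabla F(x)^{-1}\big),$$
and use the $\mathcal K$-monotonicity and $\mathcal K$-concavity of $\ln$. ∎

**Proposition 4.** Each of Assumptions 2 and 3 is preserved by:

(a) composition $F=f\circ\mathsf A$, where $\mathsf A$ is a linear map between EJAs and both $\mathsf A$ and $\mathsf A^*$ send interior points to interior points;

(b) weighted sums $\sum_jw_jf_j(y_j)$ on product cones, with $w_j>0$ and $\sum_jw_j=1$;

(c) convex combinations on a common cone.

*Proof.* For (a), let $g_f,g_f',g_f''$ be the quantities of $f$ at $\mathsf Ax$ in the direction $\mathsf Ah$. Then $g,g',g''$ are their images under $\mathsf A^*$. Lemma 4 gives
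$$P(g')g^{-1}\preceq\mathsf A^*\big(P(g_f')g_f^{-1}\big),$$
which transfers both (13) and (14) from $f$ to $F$.

Part (b) follows blockwise from $P(wg')(wg)^{-1}=wP(g')g^{-1}$. Part (c) follows from (b) and (a), using the diagonal embedding. ∎

### 4.3 Instances

**Proposition 5.** On every symmetric cone of rank $d$, the functions $d^{-1}\ln\det(y)$ and $\alpha^{-1}\ln\operatorname{tr}(y^\alpha)$, for $0<\alpha\le1$, satisfy Assumption 3.

*Proof.* The inverse gradient of the first function is the linear map $y\mapsto d\,y$.

For the second function, it is $\tau^\alpha y^{1-\alpha}$, where $\tau:=\operatorname{tr}(y^\alpha)^{1/\alpha}$. The function $\tau$ is positive, homogeneous and quasi-concave, so it is concave. The map $(\tau,y)\mapsto\tau(y/\tau)^{1-\alpha}$ is the perspective of a $\mathcal K$-concave map, and it increases with $\tau$. The composition is therefore $\mathcal K$-concave. ∎

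Propositions 4 and 5 cover the applications in [1] and in Section 1.2. Neither of the two cones needs to be polyhedral or representable.

On the orthant, Assumption 2 says $\mathsf H\Omega\mathsf H\preceq\mathsf H$, where $\Omega:=\operatorname{Diag}(x_i/\nabla_iF(x))$. Since $\mathsf H\succeq0$, this is equivalent to $\mathsf H\preceq\Omega^{-1}$. Therefore,
$$\text{on }\mathbb R^n_+,\text{ Assumption 2 holds if and only if }u\mapsto F(\exp u)\text{ is convex.}\tag{15}$$

Thus every admissible logarithm of a posynomial satisfies Assumption 2, and so do its compositions with the maps in Proposition 4(a). Such functions need not be gradient log-convex. For $F(x)=\ln(\sqrt{x_1x_2}+x_3)$, the function $\ln\nabla_1F$ is unbounded below on the bounded set $\operatorname{ri}\Delta_3$, so it is not convex there. We do not claim that Assumption 1 implies Assumption 2 in general.

## 5 A matching lower bound

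Consider a deterministic method that queries $T-1$ points of $\operatorname{int}\mathcal K$. At each one it receives the value and all derivatives of $F$, and it then returns a point of $\mathcal C$. By Theorem 2, the gap $\ln(n)/T$ is attainable under Assumption 2.

**Theorem 3.** Let $\mathcal K$ be any symmetric cone of rank $n\ge17T^2\ln n$, and let $\psi=\iota_{\mathcal C}$. For every such method, there is an admissible $C^\infty$ function $F$ that satisfies Assumption 2 and on which the output has gap at least
$$\frac1T\ln\frac n{17T^2\ln n}.$$

The resisting oracle below adds a shifted affine piece at the lightest coordinate of each query. This idea is due to Aguirre and Ostrovskii [15]. We smooth the pieces differently, using the conjugate representation that underlies [7], and this allows slopes close to $\ln n$.

*Proof.* Fix a Jordan frame $q_1,\dots,q_n$, and let $\mathsf Ax:=(\langle q_i,x\rangle)_{i=1}^n$. Put
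$$\rho:=\frac1{3T^2\ln n},\qquad M:=\ln\frac{n\rho}2,\qquad\eta:=M\rho .$$
The hypothesis gives $1<M\le\ln n$ and $n\ge2T$. Let $\xi_1,\dots,\xi_T$ be independent random variables with a $C^\infty$ density supported in $[0,\eta]$. For distinct indices $j_1,\dots,j_k$, define
$$\varphi_k(b):=\mathbb E\min_{l\le k}\{Mb_{j_l}+3(l-1)\eta+\xi_l\},\qquad f_k(y):=\max_{b\in\Delta_n}\Big\{\varphi_k(b)+\sum_ib_i\ln\frac{y_i}{b_i}\Big\}.$$

*The functions belong to the class.* Each $\varphi_k$ is concave and $C^\infty$, with partial derivatives in $[0,M]$. For $y>0$, the maximizer $b=b(y)$ is unique and positive. It is smooth in $y$ by the implicit function theorem. It satisfies $b_i\propto y_i\exp(\partial_i\varphi_k(b))$, so
$$b_i\le\exp(M)\,y_i\Big/\sum_jy_j.\tag{16}$$

The function $f_k$ is concave, because the maximized expression is jointly concave in $(b,y)$. It is logarithmically homogeneous, and $\nabla_if_k=b_i/y_i>0$. Also, $f_k(\exp u)$ is a maximum of affine functions of $u$. By (15) and Proposition 4, $F_k:=f_k\circ\mathsf A$ satisfies Assumption 2.

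*The oracle.* Let $z_1,\dots,z_{T-1}$ be the queries and $z_T$ the output. Given $z_k$, choose $j_k$ to minimize $(\mathsf Az_k)_j$ among the unused indices. Then
$$(\mathsf Az_k)_{j_k}\le2\operatorname{tr}(z_k)/n.$$
For $k<T$, answer the query according to $F_k$. The hard instance is $F:=F_T$.

*Consistency.* Let $k<T$, and let $b$ be the maximizer defining $f_k(\mathsf Az_k)$. By (16), $b_{j_k}\le\rho$. At this $b$, piece $k$ is at most $(3k-1)\eta$, while every later piece is at least $3k\eta$.

So $\varphi_T=\varphi_k$ near $b$. The maximizer depends continuously on $y$, and local maxima of concave functions are global. Hence $F_T=F_k$ near $z_k$, and all the answers agree with $F$.

*The gap.* We have $\varphi_T(b)\le Mb_{j_T}+(3T-2)\eta$. Maximizing over $b$ gives
$$f_T(y)\le\ln\Big(\sum_iy_i+\exp(M)\,y_{j_T}\Big)+(3T-2)\eta .$$
This bound passes to the boundary, so
$$F(z_T)\le\rho+(3T-2)M\rho\le3T\rho\ln n=1/T.$$
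For $x^\circ:=T^{-1}\sum_lq_{j_l}$, the choice $b=\mathsf Ax^\circ$ gives $F(x^\circ)\ge M/T$. The gap is thus at least $(M-1)/T$. The claim follows because $6\exp(1)<17$. ∎

**Remark 2.** Theorems 2 and 3 determine the deterministic minimax error under Assumption 2. It is $(1-o(1))\ln(n)/T$ as $n\to\infty$ with $T=n^{o(1)}$. Theorem 3 makes no claim about gradient log-convex functions.

## 6 A closed-form method for subalgebra constraints

Let $\mathbb U\ni e$ be a subalgebra of $\mathbb V$, with orthogonal projection $\mathsf E$. For $c\in\mathbb U$ with $c\succ0$, let $\psi$ be the indicator of
$$\mathcal X:=\{x\in\mathcal K:\mathsf Ex=c\}.$$
The choice $\mathbb U=\mathbb Re$, $c=e/n$ gives $\mathcal C$. Other choices give products of such slices, correlation matrices and quantum measurements. The choice $\mathbb U=\{Y\otimes I\}$ gives the Choi matrices of quantum channels.

For these sets, we maintain an estimate $a$ of the normal instead of solving a subproblem. Start from $(x,a,p)=(c,\,c^{-1}/n,\,2)$ and repeat
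$$\begin{aligned}
&s:=P(a^{-1/2})\nabla F(x),&&w:=s^{p-1}/\operatorname{tr}(s^{p-1}),&&\theta:=1/(6p),\\
&\mu:=L\big(P(a^{1/2})c\big)^{-1}\mathsf Ew,&&v:=P(a^{-1/2})L(\mu)^{-1}w,\\
&x_+:=(1-\theta)x+\theta v,&&a_+:=(1-\theta)a+\theta P(a^{1/2})\mu,&&p_+:=p+\frac p{12(p+\ln n)}.
\end{aligned}\tag{17}$$
For matrices, an iteration costs one gradient and a constant number of eigendecompositions and products, as in (GMG).

**Theorem 4.** Under Assumption 3, the iterates of (17) lie in $\mathcal X\cap\operatorname{int}\mathcal K$. For $0<\varepsilon\le\ln n$, they satisfy $\delta(x_T)\le\varepsilon$ whenever
$$T\ge13\ln(n)\Big(\frac2\varepsilon+\ln\frac{\ln n}\varepsilon\Big).$$

The proof uses two lemmas.

**Lemma 5.** Let $\mu\succ0$ and $k:=2(e+\mu)^{-1}$. Then $L(\mu)^{-1}w\succeq P(k)w$ for all $w\succeq0$. In particular, $L(\mu)^{-1}$ maps $\operatorname{int}\mathcal K$ into itself.

*Proof.* On the Peirce space $\mathbb V_{ij}$ of a Jordan frame of $\mu$, the operators $L(\mu)$, $P(k)$ and $P(k-e)$ act as the scalars $(\mu_i+\mu_j)/2$, $k_ik_j$ and $(k_i-1)(k_j-1)$. It follows that $I=P(k)L(\mu)+P(k-e)$ and $\|P(k-e)\|<1$. Hence
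$$L(\mu)^{-1}=\sum_{j\ge0}P(k-e)^jP(k),$$
and every term maps $\mathcal K$ into $\mathcal K$. ∎

**Lemma 6.** Let Assumption 3 hold and $p\ge2$. Suppose that $x\in\mathcal X$, $a\in\mathbb U$, $x,a\succ0$ and $\langle a,c\rangle=1$. Then $(x_+,a_+)$ has the same properties, and
$$\Phi_p\big(a_+,\nabla F(x_+)\big)\le\tfrac56\operatorname{tr}(s^p)+\tfrac16\operatorname{tr}(s^{p-1}).$$

*Proof. Feasibility.* For $u\in\mathbb U$, the self-adjoint operators $L(u)$ and $P(u)$ preserve $\mathbb U$, so they commute with $\mathsf E$. Every nonzero idempotent $q\in\mathbb U$ satisfies $\langle\mathsf Ew,q\rangle=\langle w,q\rangle>0$, so $\mathsf Ew\succ0$. Thus $\mu\in\mathbb U$, and Lemma 5 gives $\mu\succ0$ and $v\succ0$.

With $\tilde c:=P(a^{1/2})c$, we have $\mu\circ\tilde c=\mathsf Ew$. Therefore
$$\mathsf Ev=P(a^{-1/2})\tilde c=c,\qquad\langle P(a^{1/2})\mu,c\rangle=\operatorname{tr}(\mathsf Ew)=1 .$$
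This proves the first claim.

*Splitting the step.* Let $\Psi(u,b):=\Phi_p(u,b^{-1})$. By (7) and (2),
$$\Psi(u,b)=\max_{y\succ0}\big\{(p+1)\operatorname{tr}\big((P(y^{-1/2})b)^{-r}\big)-p\langle u,y\rangle\big\}.$$
So $\Psi$ is jointly convex and nonincreasing in $b$. For matrices, this convexity is a case of the results in [24].

Put $g:=P(a^{-1/2})\nabla F(v)$. Scaling invariance, Assumption 3 and joint convexity give
$$\begin{aligned}\Phi_p(a_+,\nabla F(x_+))&\le\Psi\big((1-\theta)e+\theta\mu,\ (1-\theta)s^{-1}+\theta g^{-1}\big)\\&\le\tfrac12\Phi_p\big((1-2\theta)e+2\theta\mu,\ s\big)+\tfrac12\operatorname{tr}\big((s\,!_{2\theta}\,g)^p\big).\end{aligned}\tag{18}$$

*The first term.* Let $m:=(2e+\mu)/3$. Since $2\theta=1/(3p)$,
$$P(s^{1/2})\big((1-2\theta)e+2\theta\mu\big)^{-1}=s\,!_{1/p}\,\big(P(s^{1/2})m^{-1}\big).$$
Lemma 1(c) then gives
$$\Phi_p\big((1-2\theta)e+2\theta\mu,\ s\big)\le\langle s^p,m^{-1}\rangle.\tag{19}$$

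*The second term.* Let $k:=2(e+\mu)^{-1}$ and $z:=e-k/3$. Apply Lemma 4 to the sum map $\mathbb V\times\mathbb V\to\mathbb V$, with the pairs $(z,k/3)$ and $(\frac23s^{-1},\frac13g^{-1})$. This gives
$$s\,!_{1/3}\,g\preceq\tfrac32P(z)s+\tfrac13P(k)g .$$
By Lemma 5,
$$\langle w,P(k)g\rangle\le\langle L(\mu)^{-1}w,g\rangle=\langle v,\nabla F(v)\rangle=1.$$

Next, write $s=\sum_i\lambda_iq_i$. The numbers $\pi_{ij}:=\langle q_i,P(z)q_j\rangle$ are nonnegative and symmetric. By Young's inequality,
$$\langle s^{p-1},P(z)s\rangle=\sum_{i,j}\pi_{ij}\lambda_i^{p-1}\lambda_j\le\sum_{i,j}\pi_{ij}\lambda_i^p=\langle s^p,z^2\rangle .$$
Since $s\,!_{2\theta}\,g=s\,!_{1/p}\,(s\,!_{1/3}\,g)$, Lemma 1(c) and the last three displays yield
$$\operatorname{tr}\big((s\,!_{2\theta}\,g)^p\big)\le\tfrac32\langle s^p,z^2\rangle+\tfrac13\operatorname{tr}(s^{p-1}).\tag{20}$$

*Combining the terms.* Both $m^{-1}$ and $z$ are functions of $k$, whose eigenvalues $\kappa$ lie in $(0,2)$. The corresponding eigenvalue of $m^{-1}+\frac32z^2$ is
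$$\frac{3\kappa}{\kappa+2}+\frac32\Big(1-\frac\kappa3\Big)^2=\frac53-\frac{(\kappa-1)^2(2-\kappa)}{6(\kappa+2)}\le\frac53 .$$
Substituting (19) and (20) into (18) completes the proof. ∎

*Proof of Theorem 4.* Feasibility follows from Lemma 6. Let $\ell:=\ln n$. We show by induction that $\operatorname{tr}(s^p)\le n^2$ at every iteration. Initially $p=2$ and $\operatorname{tr}(s)=n\langle c,\nabla F(c)\rangle=n$, so the bound holds.

Suppose that it holds at the current iteration. Hölder's inequality gives $\operatorname{tr}(s^{p-1})\le n^{2-1/p}$. Put $\sigma:=1/(12(p+\ell))$. Since $1-n^{-1/p}\ge\ell/(p+\ell)$, Lemma 6 yields
$$\ln\Phi_p\big(a_+,\nabla F(x_+)\big)\le2\ell-\tfrac16(1-n^{-1/p})\le2\ell(1-\sigma).$$
Now $p_+=(1+\sigma)p$, and the $p$-norm of a vector is nonincreasing in $p$. Hence
$$\ln\Phi_{p_+}\big(a_+,\nabla F(x_+)\big)\le2\ell(1-\sigma^2)\le2\ell,$$
which closes the induction.

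Every $y\in\mathcal X$ satisfies $\langle a,y\rangle=1$, so $\langle\nabla F(x),y\rangle\le\lambda_{\max}(s)\le n^{2/p}$. By (11), $\delta(x)\le2\ell/p$.

Finally, $\sigma\le1/24$, so each iteration increases $p+\ell\ln p$ by
$$p\sigma+\ell\ln(1+\sigma)\ge\frac{(p+\ell)\sigma}{1+\sigma}\ge\frac1{13}.$$
This quantity starts at $2+\ell\ln2$. After the stated number of iterations, it is at least $2\ell/\varepsilon+\ell\ln(2\ell/\varepsilon)$. Therefore $p\ge2\ell/\varepsilon$ and $\delta(x_T)\le\varepsilon$. ∎
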